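# Global Prescribed-Time Prescribed Performance for Strict-Feedback Systems without Filters or Derivatives: Universal Smooth Laws and a Sharp Gain Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global prescribed-time prescribed performance is studied for strict-feedback systems of order $n\ge2$. The nonlinearities are continuous with arbitrary growth, the mismatched disturbances are bounded, and the control coefficients lie between positive constants. Mao, Wu, Liu, Xu and Lü sought this performance from the current value $\chi$ of a generalized Lipschitz bound, with filters replacing derivatives.

First, under their assumptions, one explicit memoryless law is shown to work for every plant of a given order. It takes $O(n)$ operations, has no filter or approximator, differentiates nothing, and has a barrier only on the tracking error. Second, this barrier can be removed when valid bounds on the drift, disturbances and control coefficients are available. The resulting law is smooth everywhere and periodic in time. If the current values of the model are also available, it can be made time-invariant. Counterexamples show that neither removal is possible without the added information. Third, for $n\ge3$, consider schemes whose input has a plant-independent bound that is affine in $\chi$, with state-dependent gain $k$. Such a scheme can work for all plants if and only if $\int^\infty dr/k(r)<\infty$. In particular, a constant gain is insufficient.

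## I. Introduction

Funnel control [2] and prescribed performance control [3] keep a tracking error inside a boundary chosen by the designer. Mao, Wu, Liu, Xu and Lü [1] consider a boundary that starts with infinite width and reaches its final width at a prescribed time. They ask for a controller that enforces it globally and avoids the differential explosion of backstepping. Their controller learns about the nonlinearities through a generalized Lipschitz bound, evaluated only at the current state. This paper determines how much can be achieved from such pointwise information.

Three established methods bear on the problem, and each has a restriction.

- **(R1)** Backstepping [4] gives smooth global laws, but repeatedly differentiates the model or a smooth majorant of it. A recent review still lists this among the difficulties of prescribed-time design [5]. Dynamic high-gain scaling [6] simplifies the law, but restricts the form of the growth bounds.
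- **(R2)** Dynamic surface control [7] replaces derivatives by filters and remains in use for prescribed-time performance [8]. Its classical guarantee is semiglobal. A global guarantee is claimed in [1], and Section IV gives a counterexample for $n\ge3$.
- **(R3)** The low-complexity design of Bechlioulis and Rovithakis [9] needs neither a model nor derivatives, but places a barrier at every stage. Funnels of infinite initial width [10], [11] admit every state at the starting time. At later times, a barrier cascade is undefined whenever an internal error is outside its funnel, even if the tracking error is zero.

The main contributions are as follows.

1. **A universal law.** Under the assumptions of [1], one formula without tuning gains achieves the objective for all plants of order $n$ (Theorem 1). It works from every time and state at which the tracking error is inside its boundary.
2. **Laws without any barrier.** Valid pointwise bounds and known limits on the control coefficients permit a smooth periodic law (Theorem 2). Pointwise model values and a disturbance bound permit a smooth time-invariant law (Theorem 3). Both work from every initial time and state.
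3. **Matching lower bounds.** For $n\ge3$, an integral test gives the exact gain needed on the model signal, within the class of Definition 1 (Theorem 4). The test does not depend on $n$. The barrier in Theorem 1 and the time dependence in Theorem 2 are also necessary, in the senses of Theorem 5.

To my knowledge, no earlier law for this class is at once plant-independent, smooth, memoryless, free of model derivatives and global.

Several ideas are borrowed. The error transformation is that of [1]. The closest earlier work is [9]: each level set of the function $w_1$ below is the graph of a barrier cascade of that type. The new steps are to assemble these cascades into one smooth function and to resolve conflicts between stages by a counting argument. The nesting resembles Teel's nested saturations [12], in the opposite order. The lower bound uses Osgood's classical test and the idea of an escape that is hidden from the output [13]. Periodic feedback is a known remedy for obstructions to continuous static feedback [14].

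Section II contains the preliminaries and the key lemma. Section III gives the controllers and lower bounds. Section IV treats two examples, and Section V concludes.

*Notation:* $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, $\bar x_i=(x_1,\dots,x_i)$, and $\mathbb H=\mathbb Z+\frac12$. Smooth means $C^\infty$. Solutions are in the sense of Carathéodory and need not be unique. Relations involving time derivatives hold almost everywhere.

## II. Preliminaries and Problem Formulation

### A. System Descriptions

For $n\ge2$, consider

$$
\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}+\omega_i(t),\qquad 1\le i\le n,\qquad x_{n+1}=u. \tag{1}
$$

The functions $f_i,g_i$ are continuous, and the disturbances $\omega_i$ are measurable. The state and the reference $y_r(t)$ are measured. Put $e=x_1-y_r$ and $\bar y_i=(y_r,\dots,y_r)\in\mathbb R^i$.

### B. Nested Arctangent Coordinates

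For $\xi\in\mathbb R^n$, set $w_n=\xi_n$ and $p_n=1$, and define downward

$$
w_i=\xi_i+\arctan w_{i+1},\qquad p_i=\frac{p_{i+1}}{1+w_{i+1}^2}. \tag{2}
$$

Let $\epsilon=1/(2n)$. Fix a smooth even function $B:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-\epsilon,\epsilon)$. With $s_{n+1}=0$, define for $i=n,\dots,1$

$$
\beta_i=B\Big(\frac{\cos\pi w_i}{p_i}\Big),\qquad s_i=\beta_i\operatorname{sgn}w_i+(1-\beta_i)s_{i+1}. \tag{3}
$$

A time-dependent version is also needed. Given $v>0$, put

$$
\theta(t)=vt+\frac{1-\pi}{2},\qquad \xi_0=\theta(t)\operatorname{sgn}w_1 .
$$

Define $w_0,p_0$ by (2), and let

$$
\beta_0=\big(1-B(w_1)\big)B\Big(\frac{\cos\pi w_0}{p_0}\Big),\qquad s_0=\beta_0\operatorname{sgn}w_1+(1-\beta_0)s_1. \tag{4}
$$

For $i\ge1$, $\beta_i$ vanishes near $w_i=0$, and $\beta_0$ vanishes near $w_1=0$. Hence $s_1(\xi)$ and $s_0(t,\xi)$ are smooth. Both are odd in $\xi$, take values in $[-1,1]$, and require $O(n)$ arithmetic operations and scalar function evaluations. The function $s_0$ has period $1/v$ in $t$.

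*Remark 1:* Call $\{w_i=l\}$, with $l\in\mathbb H$, a *gate* of level $i$. Near a gate, the controller pushes $|w_i|$ down. Gates of different levels may demand opposite inputs, and (3) then gives priority to the smaller index. Lemma 2 shows that a gate can be overruled in this way only a bounded number of times during a large excursion.

### C. Assumptions and Lemmas

The following assumptions are those of [1], except that $\dot y_r$ need not be available.

*Assumption 1:* The reference $y_r$ is bounded and has a bounded derivative.

*Assumption 2:* There are constants with $0<\underline g\le g_i\le\bar g$.

*Assumption 3:* There are constants with $|\omega_i(t)|\le\bar\omega_i$.

*Assumption 4:* For $a,a'\in\mathbb R^i$,
$$|f_i(a)-f_i(a')|\le L_i(a,a',t)\|a-a'\|.$$
Here $L_i$ is positive and continuous, and it is bounded uniformly in $t$ when $a,a'$ are bounded.

The *model signal* is

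$$
\chi(t)=\sum_{i=1}^nL_i(\bar x_i,\bar y_i,t)\,\|\bar x_i-\bar y_i\|. \tag{5}
$$

Since $f_i(\bar y_i)$ is bounded, $|f_i+\omega_i|\le\chi+C$ for an unknown constant $C$.

**Lemma 1.** Regard $\xi_0$ as an independent variable, and let $0\le j\le n$.

(i) One has $|w_j-\xi_j|<\pi/2$ and $0<\partial w_j/\partial\xi_m\le1$ for $m\ge j$. Moreover, $\partial w_j/\partial\xi_n=p_j$ and $p_0\le\dots\le p_n=1$.

(ii) If $\beta_j>0$, then changing $\xi_n$ alone by at most $\epsilon$ brings $w_j$ into $\mathbb H$.

*Proof:* Part (i) follows from (2) and the chain rule. If $\beta_j>0$, then
$$\operatorname{dist}(w_j,\mathbb H)\le\tfrac12|\cos\pi w_j|<\tfrac12\epsilon p_j.$$
When $\xi_n$ moves by at most $\epsilon$, so does every $w_m$. The function $\log(1+w^2)$ is $1$-Lipschitz, and $p_j$ has at most $n$ factors. Thus $\partial w_j/\partial\xi_n$ stays above $e^{-n\epsilon}>1/2$ times its original value. The intermediate value theorem gives (ii). ∎

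**Lemma 2.** Let $s=s_0$, or let $s=s_1$ and put $v=0$. Let $\xi:[t_0,t_1)\to\mathbb R^n$ be locally absolutely continuous. Suppose there are $R\ge0$ and a function $\mu:[1,\infty)\to[1,\infty)$ such that, for all $A\ge1$ and $1\le i<n$:

- **(H1)** If $|\bar\xi_{i+1}|\le A$, then $|\dot\xi_i|\le\mu(A)$.
- **(H2)** If $|\bar\xi_i|\le A$ and $|\xi_{i+1}|\ge\mu(A)$, then $\operatorname{sgn}(\xi_{i+1})\,\dot\xi_i\ge A$.
- **(H3)** If $|\xi|\ge R$ and $|s|\ge1/2$, then $\operatorname{sgn}(s)\,p_1\dot\xi_n\le-\sum_{j=1}^{n-1}|\dot\xi_j|$.

Then $\xi$ is bounded. The bound depends only on $n,v,\mu,R$ and an upper bound for $|\xi(t_0)|$.

*Proof:* The hypotheses are invariant under $\xi\mapsto-\xi$. By Lemma 1(i), it suffices to bound $w_1,\dots,w_n$ from above, in this order. Continuity, Lemma 1(i) and (H3) give the following fact.

$(*)$ If $|\xi(\tau)|>R$ and $s=1$ at time $\tau$, then $w_1,\dots,w_n$ are nonincreasing near $\tau$.

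*Step 1: the first level.* Choose $l\in\mathbb H$ with $l>\max\{w_1(t_0),R+2\}$. At a first time when $w_1=l$, one has $\beta_1=1$ and therefore $s=1$. This contradicts $(*)$, so $w_1<l$ throughout.

*Step 2: monotonicity during a large excursion.* Let $2\le i\le n$, and suppose that $|\bar\xi_{i-1}|\le C$ throughout, with $C\ge1$. For $a\in\mathbb R$, put $W_i(t,a)=a$ and

$$
W_j(t,a)=\xi_j(t)+\arctan W_{j+1}(t,a)\quad(1\le j<i),\qquad W_0^\pm(t,a)=\pm\theta(t)+\arctan W_1(t,a).
$$

These are the values of the earlier coordinates when $w_i$ is replaced by $a$. Let $\mathcal W=\{W_0^+,W_0^-,W_1,\dots,W_{i-1}\}$. Each $W\in\mathcal W$ is strictly increasing in $a$.

Since $|W_j|\le C+2$ for $1\le j<i$, the derivative of each $W$ with respect to $\xi_{i-1}$ is at least
$$q=\big(1+(C+2)^2\big)^{-n},$$
uniformly in $a$. By (H1), $|\dot\xi_j|\le\mu(C)$ for $1\le j\le i-2$. Therefore, whenever $\dot\xi_{i-1}\ge0$,

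$$
\partial_tW\ge q\,\dot\xi_{i-1}-n\mu(C)-v .
$$

Put $A=\max\{2C,(n\mu(C)+v)/q\}$. Let $I$ be any time interval on which $w_i\ge\mu(A)+2$. By (H2), $\dot\xi_{i-1}\ge A$ on $I$. Hence $I$ has length at most $1$, and every $W\in\mathcal W$ is nondecreasing in $t$ on $I$.

On $I\times\mathbb R$, each $W$ takes values in an interval of length at most $2C+4+v$. So the number of pairs $(W,l)\in\mathcal W\times\mathbb H$ for which $W$ takes the value $l$ there is at most

$$
J=(n+1)\lceil 2C+5+v\rceil .
$$

*Step 3: counting.* Choose $l_0\in\mathbb H$ with $l_0>\max\{w_i(t_0),R+2,\mu(A)+2\}$. Suppose that $w_i$ reaches $l_0+J+1$, first at time $t^*$. Let $\tau_0$ be the last earlier time at which $w_i=l_0$. Step 2 applies to $I=[\tau_0,t^*]$.

For $m=1,\dots,J+1$, let $\tau_m$ be the first time in $I$ at which $w_i=l_0+m$. At this time $\beta_i=1$, so $s_i=1$. By $(*)$, $s\ne1$. It follows from (3) and (4) that $\beta_j>0$ for some $j<i$. Lemma 1 then gives $W\in\mathcal W$ and $a_m$ with

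$$
|a_m-l_0-m|\le\epsilon\le\tfrac14,\qquad W(\tau_m,a_m)\in\mathbb H .
$$

Two indices $m<m'$ must produce the same function $W$ and the same value. But $\tau_m<\tau_{m'}$ and $a_m<a_{m'}$, so

$$
W(\tau_m,a_m)\le W(\tau_{m'},a_m)<W(\tau_{m'},a_{m'}).
$$

This is a contradiction. Thus $w_i<l_0+J+1$, which completes the induction. ∎

## III. Main Results

### A. Prescribed Performance Functions

Fix $T>0$ and $c\in(0,\pi/2)$. Let $\eta$ be a nonincreasing $C^1$ function with $\eta(0)=\pi/2$, $\eta(t)<\pi/2$ for $t>0$, and $\eta(t)=c$ for $t\ge T$. The performance function in [1, Eq. (2)] is an example. On

$$
\mathcal D=\{(t,x):t\ge0,\ |\arctan e|<\eta(t)\},
$$

define the transformed error of [1],

$$
z_1=\tan\Big(\frac{\pi\arctan e}{2\eta}\Big). \tag{6}
$$

Then $|e|\le|z_1|$, and

$$
\dot z_1=G\dot e-\frac{\dot\eta}{\eta}(1+z_1^2)\arctan z_1,\qquad 1\le G=\frac{\pi(1+z_1^2)}{2\eta(1+e^2)}\le\frac{\pi}{2c}(1+z_1^2). \tag{7}
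$$

*Objective 1:* For every $x(0)\in\mathbb R^n$, every maximal closed-loop solution is defined on $[0,\infty)$ and satisfies:

(i) $|\arctan e(t)|<\eta(t)$ for all $t$, and hence $|e(t)|<\tan c$ for $t\ge T$;

(ii) $x$ and $u$ are bounded.

### B. Control Schemes

Three schemes are given, for three levels of information. In the last two, fix
$$\kappa=1+\frac5{\tan c},\qquad v\ge\max|\dot\eta|.$$

*Scheme 1: only the model signal is known.* Take $\xi=(z_1,x_2,\dots,x_n)$ and

$$
u=-\frac{s_1(\xi)}{p_1(\xi)}\,(1+\|\xi\|^2)^2\,(1+\chi). \tag{8}
$$

This law does not use $\underline g$, $\bar g$, $\bar\omega_i$ or $\dot y_r$.

*Scheme 2: valid bounds are known.* Suppose that $\underline g,\bar g$ are known, together with the current values of functions $b_i(t,\bar x_i)$ satisfying

$$
b_1\ge|f_1+\omega_1-\dot y_r|,\qquad b_i\ge|f_i+\omega_i|\quad(i\ge2). \tag{9}
$$

Each $b_i$ is measurable in $t$, continuous in the state, and bounded uniformly in $t$ for bounded states. Take $\xi=(\kappa e,x_2,\dots,x_n)$ and

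$$
u=-\frac{2s_0(t,\xi)}{\underline g\,p_0(\xi)}\Big(v+\kappa\sum_{i=1}^nb_i+\kappa\bar g\sum_{i=2}^n(1+x_i^2)\Big). \tag{10}
$$

*Scheme 3: the model values are known.* Suppose that the current values of $f_i,g_i$ are known, together with a number
$$D\ge\kappa\big(\bar\omega_1+\sup|\dot y_r|\big)+\sum_{i\ge2}\bar\omega_i.$$
Take $\xi=(\kappa e,x_2,\dots,x_n)$, $\kappa_1=\kappa$, and $\kappa_i=1$ for $i\ge2$. Define

$$
\begin{aligned}
a_1&=-2(D+v)\,w_1(1+w_1^2),\\
a_{i+1}&=(1+w_{i+1}^2)\big(a_i-\kappa_i(f_i+g_ix_{i+1})\big),\qquad 1\le i<n,\\
u&=(a_n-f_n)/g_n .
\end{aligned} \tag{11}
$$

**Theorem 1.** Under Assumptions 1–4, the law (8) achieves Objective 1. The same conclusions hold on $[t_0,\infty)$ from every $(t_0,x(t_0))\in\mathcal D$. The bounds on $z_1,x,u$ are uniform in $t_0$ and over bounded sets of $\xi(t_0)$.

*Proof:* The closed loop satisfies the Carathéodory conditions on $\mathcal D$. Consider a maximal solution.

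If $i<n$ and $|\bar\xi_i|\le A$, then $\bar x_i$ lies in a fixed compact set. By (1) and (7),
$$\dot\xi_i=G_i\xi_{i+1}+F_i,$$
where $G_i\ge\underline g$, and $G_i,|F_i|$ are bounded in terms of $A$. This gives (H1) and (H2).

By (5) and (7), there is a constant $C$, independent of the solution, such that

$$
|f_n+\omega_n|+\sum_{j<n}|\dot\xi_j|\le C(1+\|\xi\|^2)^{3/2}(1+\chi).
$$

If $|s_1|\ge1/2$, then $p_1\le1$ and (8) give

$$
\operatorname{sgn}(s_1)\,p_1\dot\xi_n\le-\tfrac12\underline g\,(1+\|\xi\|^2)^2(1+\chi)+|f_n+\omega_n| .
$$

Thus (H3) holds with $R=2C/\underline g$, and Lemma 2 bounds $\xi$ with the stated uniformity.

On any finite time interval, the solution therefore stays in a compact subset of $\mathcal D$. It consequently exists for all future times and satisfies the performance constraint. Assumption 4 bounds $\chi$, and then (8) bounds $u$. ∎

**Theorem 2.** Suppose that Assumptions 1–3 hold and that the information of Scheme 2 is available. The law (10) is a smooth function of $(t,\xi,b_1,\dots,b_n)$ on the whole space, and it achieves Objective 1.

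More generally, take any $t_0\ge0$ and $x(t_0)\in\mathbb R^n$. Let $t_*$ be the first integer multiple of $1/v$ with $t_*\ge t_0$. Every maximal solution is global, $x$ and $u$ are bounded, and

$$
|e(t)|<|e(t_0)|+\tan c\quad(t\ge t_0),\qquad |\arctan e(t)|<\eta(t-t_*)\quad(t\ge t_*).
$$

*Proof:* Conditions (H1) and (H2) hold as before. Whenever $|s_0|\ge1/2$, (9) and (10) give

$$
\operatorname{sgn}(s_0)\,p_0\dot\xi_n\le-v-\sum_{j=1}^{n-1}|\dot\xi_j|. \tag{12}
$$

Since $p_1\ge p_0$, (H3) holds with $R=0$. Lemma 2 gives boundedness and hence global existence.

By (12), $|w_1|$ is nonincreasing near every time at which $w_1\in\mathbb H$. So $\{|w_1|\le1/2\}$ is forward invariant, and $|w_1(t)|\le|w_1(t_0)|+1$. Lemma 1(i) yields
$$\kappa|e(t)|<\kappa|e(t_0)|+1+\pi,$$
which proves the first estimate.

Now let $t>t_*=m/v$ and suppose that $w_1(t)>1/2$. By invariance, $w_1>1/2$ on $[t_*,t]$. On this interval $w_0=\theta+\arctan w_1$, and $w_0(t_*)<m+1/2$. At a first time when $w_0=m+1/2$, one would have $\beta_0=s_0=1$. By (12), $w_0$ would be nonincreasing near that time, which is impossible. Therefore

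$$
\arctan w_1(t)<\frac\pi2-v(t-t_*)\le\eta(t-t_*).
$$

The case $w_1(t)<-1/2$ is symmetric. In all cases $|w_1(t)|\le\tan\eta(t-t_*)+1/2$, and so

$$
\kappa|e(t)|<\tan\eta(t-t_*)+3\le\kappa\tan\eta(t-t_*). \tag{13}
$$

Taking $t_0=t_*=0$ gives Objective 1. ∎

**Theorem 3.** Suppose that Assumptions 1–3 hold and that the information of Scheme 3 is available. The time-invariant law (11) achieves Objective 1. From every initial time $t_0$ and state, every maximal solution is global, $x$ and $u$ are bounded, and $|\arctan e(t)|<\eta(t-t_0)$ for $t\ge t_0$.

*Proof:* One has $\dot w_n=a_n+\omega_n$ and $\dot w_i=\dot\xi_i+\dot w_{i+1}/(1+w_{i+1}^2)$. Downward induction gives

$$
\dot w_i=a_i+\delta_i,\qquad|\delta_i|\le D .
$$

When $|w_1|\ge1/2$, it follows that $\frac d{dt}\arctan|w_1|\le-v$. Thus $w_1$ is bounded, and (13) holds with $t_*=t_0$.

Suppose that $w_1,\dots,w_i$ are bounded, with $i<n$. Then $\bar x_i$ and $a_i$ are bounded. Since $|x_{i+1}-w_{i+1}|<\pi/2$,

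$$
\dot w_{i+1}=(1+w_{i+1}^2)\big(-\kappa_ig_iw_{i+1}+O(1)\big)+\delta_{i+1}.
$$

Hence $w_{i+1}$ is bounded. Induction bounds $x$ and $u$ and gives global existence. ∎

*Remark 2:* The laws (8) and (10) act in thin layers and can produce large inputs. The theorems assume exact state measurement, continuous-time implementation and no saturation. No claim is made about their behavior under noise or sampling.

### C. Lower Bounds

Along a trajectory in $\mathcal D$ that starts at time $0$, put

$$
\rho(t)=\sup_{\tau\le t}\max\{|z_1(\tau)|,|x(\tau)|\},\qquad\chi^*(t)=\sup_{\tau\le t}\chi(\tau).
$$

**Definition 1.** Let $k:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. A control scheme has *gain* $k$ if there is a nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$, the same for all plants of order $n$, such that

$$
|u(t)|\le\gamma(\rho(t))+k(\rho(t))\,\chi^*(t). \tag{14}
$$

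The scheme may have memory, be discontinuous, or know the whole plant. The function $\gamma$ may grow arbitrarily fast, so any barrier on the tracking error is allowed.

The lower bound uses the following *test plants*. Take $y_r=0$, $\omega_i=0$, $g_i=1$, $f_2=F(x_2)$, and $f_i=0$ for $i\ne2$. Here $F$ is smooth and nondecreasing, with $F(0)=0$. Assumption 4 holds with $L_i=1$ for $i\ne2$ and

$$
L_2(a,a',t)=1+\int_0^1F'\big(a_2'+\tau(a_2-a_2')\big)\,d\tau .
$$

**Theorem 4.** Let $n\ge3$. A scheme with gain $k$ that achieves Objective 1 for all plants satisfying Assumptions 1–4 exists if and only if

$$
\int_1^\infty\frac{dr}{k(r)}<\infty. \tag{15}
$$

More precisely:

(i) If (15) holds, the scheme can be a smooth function of $(z_1,x,\chi)$.

(ii) If (15) fails, then for every $\gamma$ and $t_1>0$ some test plant has no trajectory in $\mathcal D$ on $[0,t_1]$ that starts at $(0,1,0,\dots,0)$ and satisfies (14).

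*Proof of (i):* The idea is to apply Lemma 2 in rescaled coordinates.

*Step 1: the scales.* Monotonicity and (15) imply $r/k(r)\to0$. Choose $r_j\ge1$ with
$$\frac{r_j}{k(r_j)}+\int_{r_j}^\infty\frac{dr}{k(r)}\le2^{-j},$$
and put
$$h(r)=\sum_{j\ge1}\frac1{k(\max\{r,r_j\})}.$$
This function is positive, bounded, nonincreasing and integrable on $[0,\infty)$. Also $h(r)k(r)\ge\#\{j:r_j\le r\}\to\infty$.

Convolve $h(\max\{|r|-1,0\})$ with an even mollifier supported in $[-1,1]$, normalize the integral to $\pi$, and integrate from $0$. This gives a smooth odd diffeomorphism $\phi:\mathbb R\to(-\pi/2,\pi/2)$. Its derivative is bounded and satisfies $\phi'(r)\ge c_1h(|r|)$ for some $c_1>0$.

Next choose a smooth odd diffeomorphism $\ell$ of $\mathbb R$ with $0<\ell'\le1$ and

$$
(1+\ell(r))^{2n}=o\big(h(r)k(r)\big)\qquad(r\to\infty).
$$

For instance, interpolate $\ell(R_j)=j$ at widely spaced points $R_j$ beyond which $hk\ge(j+2)^{2n+1}$.

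*Step 2: the law.* Set

$$
\xi=\big(z_1,\ell(x_2),\dots,\ell(x_{n-1}),\tan\phi(x_n)\big),\qquad P=\frac{\phi'(x_n)}{\prod_{i=2}^{n-1}(1+w_i^2)} .
$$

Then $p_1\dot\xi_n=P\dot x_n$, and $P$ is bounded. Put $N=\max\{|z_1|,|x|\}$, and choose a smooth function $K(z_1,x)$ with $k(N)/2\le K\le k(N)$. By Step 1,

$$
PK\ge\frac{c_1h(N)k(N)}{2\big(1+(\ell(N)+2)^2\big)^{n-2}}\longrightarrow\infty\qquad(N\to\infty). \tag{16}
$$

The smooth law

$$
u=-s_1(\xi)\Big(\frac{(1+z_1^2+\|x\|^2)^2}{P}+K\chi\Big)
$$

is independent of the plant and has gain $k$.

*Step 3: boundedness.* Consider a maximal solution. Conditions (H1) and (H2) hold as in Theorem 1, because they are preserved by increasing odd diffeomorphisms of the individual coordinates.

The state $x_1$ is bounded on this solution. Indeed, it is continuous on some $[0,t']$ with $t'>0$, and $|e|<\tan\eta(t')$ afterwards. Thus $f_1(x_1)$ is bounded. By (7) and $\ell'\le1$, there is a constant $C$, depending on the solution, such that

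$$
P|f_n+\omega_n|+\sum_{j<n}|\dot\xi_j|\le C\big((1+N)^3+\chi\big).
$$

When $|s_1|\ge1/2$, one has
$$\operatorname{sgn}(s_1)\,Pg_nu\le-\tfrac12\underline g\,(N^4+PK\chi).$$
Since $|\xi|\to\infty$ forces $N\to\infty$, (16) gives (H3) for some $R$. Lemma 2 and the continuation argument of Theorem 1 finish the proof.

*Proof of (ii):* Since (15) fails, the solution of

$$
Y'(r)=2+6k(Y(r)),\qquad Y(1)=2,
$$

exists for all $r\ge1$. Put $c_0=\tan(c/2)<1$, and note that $|x_1|\le c_0$ implies $|z_1|\le1$. Fix $A>\max\{4/c_0,1/t_1\}$. Choose the test plant so that

$$
F(r)\ge n^2Y(r)+\gamma(Y(r))+Ar^3\qquad(r\ge1). \tag{17}
$$

Consider a trajectory from $(0,1,0,\dots,0)$ that satisfies (14). The inequalities

$$
x_2\ge1,\qquad|x|\le Y(x_2),\qquad|x_1|\le c_0 \tag{18}
$$

hold at time $0$. Suppose that they hold on $[0,t']$. There,
$$\dot x_2=F(x_2)+x_3\ge\tfrac12F(x_2)>0.$$
Also $L_2(\bar x_2,0,t)=1+F(x_2)/x_2$, so $\chi\le n^2|x|+2F(x_2)\le3F(x_2)$. Because $x_2$ is increasing, $\rho\le Y(x_2)$ and $\chi^*\le3F(x_2)$. Then (14) and (17) give

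$$
|\dot x_n|=|u|\le\big(1+3k(Y(x_2))\big)F(x_2)\le Y'(x_2)\,\dot x_2 .
$$

For $j\ne2,n$, one has $|\dot x_j|\le Y(x_2)\le\dot x_2$. Thus every $|\dot x_j|$ is at most $Y'(x_2)\dot x_2$. Integration yields

$$
|x|\le Y(x_2)-1,\qquad|x_1|\le\int_1^\infty\frac{2r\,dr}{Ar^3}<\frac{c_0}2 .
$$

Together with $\dot x_2(t')>0$, these bounds extend (18) beyond $t'$. By continuity, (18) holds as long as the trajectory exists. Hence $\dot x_2\ge Ax_2^3/2$, and the trajectory cannot exist up to time $1/A<t_1$. ∎

*Remark 3:* The gain $(1+r)\log^a(2+r)$ suffices exactly when $a>1$, whatever the order $n\ge3$. Part (ii) also excludes every scheme with $|u|\le\gamma(\rho)$. So within this class, a scheme without internal barriers cannot dispense with the model signal. Laws that grow superlinearly in $\chi$ are outside Definition 1.

The next theorem shows that the barrier in Scheme 1 and the time dependence in Scheme 2 are needed.

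**Theorem 5.** Consider the chain $f_i=0$, $g_i=1$, $y_r=0$, with $n\ge2$.

(i) No causal controller satisfying $|u(t)|\le\gamma(\sup_{\tau\le t}|x(\tau)|)$, for a fixed nondecreasing $\gamma$, achieves Objective 1 for all bounded disturbances.

(ii) No continuous time-invariant law $u=K(x,b_1,\dots,b_n)$ achieves Objective 1 for all bounded disturbances and all bounds $b_i$ admitted in Scheme 2.

*Proof:* (i) Suppose that Objective 1 holds. Apply no disturbance on $[0,T]$, and put $M=\sup_{[0,T]}|x|+\tan c+1$. From time $T$, apply a constant disturbance $\omega_1=\Omega$.

Since $|x_1|<\tan c$, the bound $|x|\le M$ persists for at least the time $\tau=1/(M+\gamma(M))$. This time does not depend on $\Omega$. During it, $x_1$ increases by at least $(\Omega-M)\tau$, which exceeds $2\tan c$ for large $\Omega$. This is a contradiction.

(ii) Write $q=x_{n-1}$ and $r=x_n$. If $n=2$, let $I=[\tan c+1,\tan c+3]$. If $n>2$, let $I=[-1,1]$ and hold
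$$(x_1,\dots,x_{n-2})=(\tan c+1,0,\dots,0)$$
by taking $\omega_{n-2}=-q$, the earlier disturbances zero, and $b_1=\dots=b_{n-2}=1$. In both cases, $q\in I$ implies $x_1>\tan c$.

Write the law as $K(q,r,b_{n-1},b_n)$, and put $K_0(q,r)=K(q,r,|r|+1,0)$. A zero of $K_0$ in $I\times\mathbb R$ is an equilibrium for $\omega_{n-1}=-r$ and $\omega_n=0$, which violates Objective 1. Otherwise $K_0$ has constant sign on $I\times\mathbb R$. Assume that $K_0<0$; the other case is its mirror image.

*Case 1: some $q\in\operatorname{int}I$, $r<0$ and $b\ge0$ satisfy*

$$
K(q,r,0,b)+b>|r|\,|K_0(q,r)|. \tag{19}
$$

Take $(b_{n-1},b_n)=(\omega_{n-1},\omega_n)=(0,b)$. Follow a short solution arc from this point on which (19), $r<0$ and $q\in I$ persist. Along it $r$ increases, so the arc is a $C^1$ graph $q=Q(r)$ with $|Q'|\,|K_0|<1$.

Now retrace the arc according to $\dot r=K_0(Q(r),r)$ and $q=Q(r)$. This requires $\omega_n=0$ and $\omega_{n-1}=\dot q-r$. Since $|\dot q|<1$, the bounds $b_{n-1}(t)=|r(t)|+1$ and $b_n=0$ are valid, and they produce exactly the input $K_0$. Repeating the two motions gives a periodic solution with $x_1>\tan c$.

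*Case 2: (19) never holds.* Put $\Lambda(r)=|r|\max_{q\in I}|K_0(q,r)|$. Take
$$\omega_{n-1}=\omega_n=0,\qquad b_{n-1}=0,\qquad b_n=\Lambda(r)+2|r|^3.$$
Start at the midpoint of $I$ with $r=-1$. While $q\in\operatorname{int}I$, one has $\dot r\le-2|r|^3$. So $q$ moves by at most $\int_1^\infty a\,(2a^3)^{-1}da=1/2$ and never leaves $\operatorname{int}I$. Therefore $r$ escapes in finite time. ∎

## IV. Examples

Both examples are analytical.

**Example 1 (the filtered controllers of [1]).** Let $n\ge3$. Fix any design constants and initial weights in [1], with $\underline{g_i}<1<\bar g_i$. In this example, $\alpha_i,\beta_i,\gamma_i,\xi_i,\zeta_i,\chi_i,s_i,r_i,z_i,\hat\theta_i$ have their meanings in [1]. The fourth terms of [1, Eqs. (21), (32)] are printed with $\gamma_i^2$ under the root. They are read here with $\xi_i^2$, as the estimate [1, Eq. (27)] requires.

On the test plants, call a signal *tame* if it obeys a bound of the form (14) with constant $k$, where $\gamma$ and $k$ do not depend on $F$. Three facts are used:

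- Every expression $ab^2/\sqrt{a^2b^2+\delta^2}$ has modulus at most $|b|$.
- Each filter output is bounded by the running supremum of its input.
- Each $|\zeta_i|$ is bounded above and away from zero, so $\hat\theta_i$ is bounded for $i\ge2$.

Since $\chi_1=|x_1|\le\rho$, the signals $\hat\theta_1,\alpha_1,s_2,z_2,r_2,\beta_2,\gamma_2,\xi_2$ are bounded by functions of $\rho$. Thus $\alpha_2$ is tame. For $i\ge3$, tameness of $\alpha_{i-1}$ gives tameness of $s_i,z_i,r_i$, then of $\beta_i,\gamma_i,\xi_i$, and then of $\alpha_i$, where $\alpha_n=u$. These bounds also hold under Filippov convexification.

Both controllers of [1] therefore satisfy (14) with constant gain on the test plants. By Theorem 4(ii), each tuning is defeated by a smooth plant without disturbances. From $(0,1,0,\dots,0)$, no Carathéodory or Filippov solution exists for all time.

With this reading of the formulas, Theorems 1 and 2 of [1] do not hold as stated for $n\ge3$. Their energy estimate does not cover motions that remain on $z_i=0$, where the energy function is not differentiable. Theorem 1 above shows that their objective is nevertheless attainable from the same information.

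**Example 2 (a model without derivatives).** For $n=2$ and $g_1=g_2=1$, the law (11) is

$$
u=-f_2-(1+x_2^2)\Big(\kappa(f_1+x_2)+2(D+v)\,w_1(1+w_1^2)\Big),\qquad w_1=\kappa e+\arctan x_2 .
$$

By Theorem 3, it achieves Objective 1 for all continuous $f_1,f_2$. For instance, $f_1$ may be the sum of $\exp(\exp x_1)$ and a continuous nowhere differentiable function. The controller needs only one evaluation of each nonlinearity at the current state.

## V. Conclusion

Under Assumptions 1–4, global prescribed-time prescribed performance needs no filters, approximators, model derivatives or internal barriers. With valid pointwise bounds, the output barrier can be exchanged for periodic time dependence. With pointwise model values and a disturbance bound, neither is needed.

For $n\ge3$ and inputs bounded as in (14), the exact requirement is a gain $k$ with $\int^\infty dr/k(r)<\infty$. Whether comparable universal laws exist under measurement noise or sampling is left open.
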